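# Chained Challenges for Auditing MoE Execution: One Visible Change Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

SentinelMark-MoE audits a mixture-of-experts (MoE) backend by using secret scores to choose between two sampled routes. Its delay guarantee requires the attack to continue. If the backend changes the observed route at rate $\rho$, and two samples look different with probability $p$, its explicit bound is $O(\log(1/\alpha)/(p\rho)^2)$ at false-alarm level $\alpha$.

We make the scores depend on all earlier routes. Our guarantees assume ideal random scores, a trusted selector and observer, and an ordered stream that keeps running. The routing distribution is still preserved exactly. A single visible change at round $\nu$ is detected within $O(\log((\nu+3)/\alpha)/p)$ expected further rounds, even if the backend sees the selector's scores. The total delay at attack rate $\rho$ becomes $1/\rho$ plus a logarithmic term.

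When a lower bound on route diversity is known for every round, we also remove all messages from selector to auditor. For three audit classes, we determine the minimax delay, including its leading constant, for large observation spaces and auditors that do not know the sampler. For a fourth class, with fresh secrets and $1+\varepsilon$ expected samples in each round, our constants match as $p\to0$.

## 1 Introduction

A trusted MoE router can select one set of experts while an untrusted backend runs another. SentinelMark-MoE (Anonymous, 2027) tests for this by drawing two routes and dispatching the one whose summary, or *view*, has the larger secret score. A trusted observer reports the executed view. The selector also sends a flag that says whether the two candidate views differed.

In that audit, a changed view disturbs only one score. Its main delay result, Theorem 3.2, therefore assumes positive expected evidence in every informative round until the alarm. The backend must also act before it learns the scores, the flag, or the losing candidate. The authors identify continued evidence and hidden scores as limits of their theory.

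We remove both requirements. The selector derives its scores from the history of *selected* views, and the auditor derives its scores from the history of *executed* views. These histories agree until the first change. After that, the auditor reads scores that the selector never used, so even correctly executed rounds supply evidence.

Chaining is an established way to make tampering evident. Our concern is how quickly it can expose a change when the routing distribution must be preserved, and whether another audit could be faster. We make four contributions, all in the ideal random-score model:

- We bound the delay after a single visible change, against any adaptive backend that has no direct access to the key (Theorem 3.2).
- Given a diversity floor in every round, we construct three *silent* audits, whose selectors send no message. One uses exactly $1+\varepsilon$ samples on average.
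- We prove lower bounds for large view sets and auditors that do not know the sampler. They allow arbitrary selector memory and match our leading constants in three classes. In the fourth, they match as $p\to0$ (Theorem 3.4).
- In the same setting, we show that two-draw selectors without memory cannot achieve these guarantees, whichever detector is used (Theorem 3.5).

## 2 Problem, Scope, and Related Work

**Routing and views.** Let $\mathcal A$ be the finite set of feasible assignments. A map $\phi$ sends it onto a set of $V$ views. In round $n$, the workload supplies a sampler $\mathcal D_n$ on $\mathcal A$, with view law $\mu_n$ and *diversity*
$$p_n=1-\sum_v\mu_n(v)^2.$$
The selector dispatches $\hat A_n$, with view $\hat o_n$. The observer reports the executed view $\tilde o_n$. The first visible change is
$$\nu=\inf\{n:\tilde o_n\ne\hat o_n\},$$
and correct execution means $\nu=\infty$.

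**Scores and attacker.** The score function $f$ takes independent uniform values in $(0,1)$ at distinct inputs. Rounds have distinct tags and a common order. Let $\mathcal F_n$ record everything used in rounds $1,\dots,n$. The workload may adapt to $\mathcal F_{n-1}$. The backend may also see the selector's current candidates and entire current score table. Neither has any other access to $f$. Section A.2 treats finite scores and pseudorandom functions (PRFs).

**Chained authentication.** Hash chains protect audit logs (Schneier & Kelsey, 1999), and chained fragile watermarks protect data streams (Guo et al., 2007). The closest recent use is *Quality-Aware Fragile Watermarking* (2026), which propagates token edits through a hash chain and measures the resulting rejection rates. Lin et al. (2026) obtain unforgeable text watermarks from robust signatures. We take the propagation idea from this literature. We know of no earlier minimax delay result for the audit problem studied here.

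**Keyed selection.** Distribution-preserving selection among samples appears in Dathathri et al. (2024), Bahri & Wieting (2024), and Yossef et al. (2026). Those works test for the presence of a mark, whereas our null hypothesis is that the mark is intact. Our resampling selector combines keyed rejection sampling (Hopper et al., 2002) with detailed balance (Hastings, 1970). Our known-sampler selector uses systematic sampling (Madow, 1949).

**Sequential tools.** Our detector is a weighted form of Shiryaev's (1963) statistic; see also Shin et al. (2024). The lower bounds use Lai's (1998) window argument and a subset inequality familiar from auction theory (Border, 1991). Symmetric random samplers also serve as hard instances in Lattimore (2026).

**Direct checks.** If the selector may send arbitrary messages, one secret checksum bit catches each change with probability $1/2$ and never raises a false alarm (Wegman & Carter, 1981). Our optimality results concern audits that send only SentinelMark's flag or nothing at all.

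## 3 Method and Guarantees

Define
$$w_n=\frac1{(n+3)\log^2(n+3)},\qquad h(n)=\log\frac1{\alpha w_n}=\log\frac{n+3}{\alpha}+2\log\log(n+3).$$
Then $\sum_{n\ge1}w_n\le1/\log3<1$.

> **Algorithm 1: Chained audit.** Set $W_0=0$. In round $n$:
>
> 1. The selector chooses $\hat A_n$ using the table $u_n(v)=f(\mathrm{tag}_n;\hat o_1,\dots,\hat o_{n-1};v)$.
> 2. The auditor computes $U_n=f(\mathrm{tag}_n;\tilde o_1,\dots,\tilde o_{n-1};\tilde o_n)$.
> 3. It sets $W_n=e_nW_{n-1}+w_n$, with $e_n$ from Table 1.
>
> The alarm time is $\tau=\inf\{n:W_n\ge1/\alpha\}$.

We use four selectors.

**Flag and Pair.** Draw two assignments and dispatch the one whose view scores higher. If the views agree, dispatch the first. Flag reports the indicator $J_n$ that the views differ, as SentinelMark does. Pair reports nothing.

**Grid.** This selector knows $\mathcal D_n$ and has an integer parameter $m\ge2$. Suppose $\max_v\mu_n(v)\le1/m$. Partition $[0,1)$ into half-open intervals of lengths $\mu_n(v)$. For uniform $\xi\in[0,1)$, the points $(\xi+i)/m$, $0\le i<m$, identify $m$ distinct views. Take the highest-scoring one and sample $\mathcal D_n$ conditionally on that view. If the bound on $\mu_n$ fails, dispatch an ordinary draw.

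**Resample.** Fix $p,\varepsilon\in(0,1]$ and positive integers $r,M$. Put
$$t=\frac{\varepsilon r}{(r+1)M},\qquad \beta=\mathbb P[\mathrm{Bin}(M,p/2)<r]+2t,$$
and require $\beta<1$. A view is *marked* if its score is at most $t$. The selector tries to leave marked views and uses a reverse move to cancel the resulting bias.

> **Algorithm 2: Balanced resampling.** Draw $A_0$, with view $v$.
>
> 1. If $v$ is marked, choose $k$ uniformly from $\{1,\dots,r\}$. Make up to $M$ further draws. Stop and dispatch the $k$-th one whose view differs from $v$, if it appears.
> 2. If $v$ is unmarked, then with probability $tM/(r(1-t))$ draw $A_1$, with view $v'$. If $v'\ne v$, choose $j$ uniformly from $\{0,\dots,M-1\}$. Make up to $j$ further draws, stopping once $r$ have a view other than $v'$. Dispatch $A_1$ if fewer than $r$ do.
> 3. If nothing has been dispatched, dispatch $A_0$.

The probability in step 2 is at most one, since $t<1/2$ and $tM/r\le1/2$.

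**Table 1: The four audits.** Only Flag sends a message. Here $\mathrm{kl}$ is binary relative entropy.

| Audit | Floor | Factor $e_n$ | Rate $I$ | $b$ |
|---|---|---|---|---|
| Flag | $p_n\ge p$ | $(2U_n)^{-J_n}$ | $p(1-\log2)$ | $1$ |
| Pair | $p_n\ge p$ | $(1-p+2pU_n)^{-1}$ | $\sum_{j\ge1}\frac{p^{2j}}{2j(2j+1)}$ | $1$ |
| Grid | $\max_v\mu_n(v)\le1/m$ | $(mU_n^{m-1})^{-1}$ | $m-1-\log m$ | $m-1$ |
| Resample | $p_n\ge p$ | $1/\beta$ if $U_n\le t$; otherwise $\frac{1-t}{1-\beta t}$ | $\mathrm{kl}(t,\beta t)$ | $\log(1/\beta)$ |

### 3.1 Main theoretical results

All statements use the model of Section 2. Proofs are in Section B.

**Theorem 3.1 (Routing is preserved).** *For each selector and every sampler, the law of $\hat A_n$ given $\mathcal F_{n-1}$ and $\mathcal D_n$ is $\mathcal D_n$. Resample uses at most $M+1$ draws, and exactly $1+\varepsilon$ in conditional expectation.*

**Theorem 3.2 (One visible change is enough).** *Let $0<\alpha<1$.*

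1. *Under correct execution, $\mathbb P[\tau<\infty]\le\alpha$. For Flag this holds for every workload. For the silent audits it holds when their floor is met in every round.*
2. *For every backend, on $\{\nu<\infty\}$,*
$$\mathbb E[(\tau-\nu)^+\mid\mathcal F_\nu]\le\frac{h(\nu)+b}{I}.\tag{1}$$
*For Flag this requires $\mathbb P[J_n=1\mid\mathcal F_{n-1}]\ge p$ whenever $\nu<n\le\tau$. For the silent audits it holds for every workload.*
3. *For Resample, $r=1$ and $M=\lceil4/p\rceil$ give $I\ge\varepsilon p/30$ and $b<4$. Suitable parameters give $I\ge(1-o(1))\varepsilon p/2$ as $p\to0$.*

**Corollary 3.3 (Repeated changes).** *In the setting of (1), suppose $\mathbb P[\tilde o_n\ne\hat o_n\mid\mathcal F_{n-1}]\ge\rho>0$ whenever $n\le\min(\nu,\tau)$. Then*
$$\mathbb E\tau\le\frac1\rho+\frac{h(1/\rho)+b}{I}.$$
*Against independent changes at rate $\rho$, every level-$\alpha$ audit has $\mathbb E\tau\ge(1-\alpha)/\rho$, even if it receives the selected views.*

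Equation (8) of SentinelMark assumes that each round has an informative change with conditional probability at least $\eta$. It gives delay $O(\eta^{-2}\log(1/\alpha))$ for $\alpha\le1/2$. The same hypothesis lets us take $p=\rho=\eta$ for Flag, which gives $O(\eta^{-1}\log(1/(\alpha\eta)))$.

For the lower bounds, each audit is compared with a class of audits having the same resources, defined in Section A.1. Auditors in these classes know the floor but not the samplers. Write
$$\Delta_N=\sup\mathbb E[\tau-\nu\mid\tau\ge\nu].$$
The supremum covers workloads that meet the floor and backends whose first change occurs at a fixed round $\nu\le N$.

**Theorem 3.4 (Optimal delay).** *Fix $0<p<1$, $m\ge2$, and $0<\varepsilon\le1$. Let $H=\log(N/\alpha)\to\infty$, with $\alpha\le1/2$ and $V\ge H^3$.*

1. *In each of the Flag, Pair, and Grid classes,*
$$\inf\Delta_N=(1+o(1))\frac{H}{I},$$
*with $I$ from Table 1. Algorithm 1 attains this value to first order.*
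2. *If $p\le1/2$, every audit in the Resample class has $\Delta_N\ge(1-o(1))H/\bar I$, where*
$$\bar I=\min\{3\varepsilon p,\ (1+C\sqrt p)\,\varepsilon p/2\}$$
*and $C$ is an absolute constant.*

The optimal delay in the Resample class is therefore $\Theta(H/(\varepsilon p))$ for $p\le1/2$, and its leading constant tends to $2$ as $p\to0$. Since $1/2>1-\log2$, a silent selector with two draws on average is asymptotically faster, for small $p$, than every two-draw audit that sends the flag.

Call a selector *memoryless* if its choice depends only on the current sampler, draws, fresh coins, and an independent round secret. SentinelMark's ideal selector has this form.

**Theorem 3.5 (Memoryless selection is slower).** *Let $0<p<1$ and $V\ge1/(1-p)$. There is a workload with $p_n=p$ on which every memoryless audit in the Flag or Pair class has the following properties.*

1. *A backend can change one view, in any prescribed round, with $\mathbb P[\tau<\infty]\le\sqrt\alpha+2/V$.*
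2. *If the backend substitutes a uniform view with probability $\rho$, independently in each round, then*
$$\mathbb P[\tau\le n]\le\frac nV+\alpha^{1/3}\exp\Big(\tfrac43\,np\rho^2\log\big(1+\sqrt{2/\rho}\big)\Big).$$

## 4 Evaluation of the Bounds

We ran no serving experiments. Table 2 evaluates the proved bounds at $\alpha=10^{-3}$ and $p=1/4$, a diversity close to the average that SentinelMark reports for Qwen.

**Table 2: Upper bounds on expected rounds to alarm.**

| Change rate | SentinelMark, Equation (8) | Flag | Pair |
|---|---|---|---|
| $10^{-1}$ | $7.1\times10^5$ | 172 | 1,174 |
| $10^{-3}$ | $7.1\times10^9$ | 1,244 | 2,760 |

Equation (8) is conservative, but a better detector cannot close the gap. For $\rho=10^{-3}$ and $V\ge10^9$, Theorem 3.5 keeps the power of every memoryless Flag-class audit below $1/2$ through 1.2 million rounds on its hard workload.

Late changes also remain cheap to detect. After a single change at round $10^6$, Flag needs at most 352 further rounds in expectation.

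## 5 Discussion

Chaining requires complete, ordered observations. A lost or reordered report can look like an attack. Detection also needs further rounds, so a change just before the stream ends may be missed. Changes that preserve the view remain invisible, as they do for SentinelMark.

The silent audits need their floor in every round to control false alarms. This excludes workloads with deterministic routing groups, for which Flag is the appropriate variant.

We have not determined the exact Resample constant at fixed $p$, or the optimum for a fixed number of three or more draws. Our lower bounds also leave open small view sets and auditors that know the sampler.

## 6 Conclusion

With chained scores, one visible change makes the later stream supply evidence. Under the stated trust and diversity conditions, this gives logarithmic delay after the first change while preserving the routing distribution. For large view sets, the leading constant is optimal in the Flag, Pair, and Grid classes.

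## A Expanded Theoretical Results

### A.1 Comparison classes

An audit consists of a shared secret, a selector, and a stopping rule. Both parties may use private coins and unlimited memory and computation. Tags are fixed in advance, and the selector cannot see future samplers. The auditor sees only the secret, the executed views, and any message allowed below. Its false-alarm probability must be at most $\alpha$ on every workload that meets the corresponding floor in Table 1.

- **Flag class.** The selector receives two independent draws and dispatches one. Its only message is $J_n$.
- **Pair class.** The selector has the same access and sends no message.
- **Grid class.** The selector knows $\mathcal D_n$, dispatches any assignment in its support, and sends no message.
- **Resample class.** The selector learns about $\mathcal D_n$ only through draws, dispatches one of them, and sends no message. The secret consists of independent parts $K_n$, with $K_n$ available from round $n$. For every past and every sampler, including point masses, the expected number of draws in the round is at most $1+\varepsilon$.

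Competing selectors need not preserve the routing distribution. Each of our audits belongs to its class; for Resample, take $K_n=f(\mathrm{tag}_n;\cdot\,;\cdot)$.

### A.2 Finite scores and a concrete PRF

To use $L$ score values, round each score up to a multiple of $1/L$ and break ties fairly. The discarded fractional parts can serve as the tie breakers, so selection has the same law. Rounding up cannot increase $e_n$. Preservation and false-alarm control therefore remain exact. Resample is unchanged when $tL$ is an integer.

For the other audits, with $m=2$ for Flag and Pair, rounding reduces $\log e_n$ by at most $(m-1)\log(\lceil LU_n\rceil/(LU_n))$. For uniform $U_n$, the inequality $L!\le eL(L/e)^L$ bounds the mean loss by
$$d_L=(m-1)(1+\log L)/L.$$
Also, $\log e_n\le(m-1)\log L$. The proof of (1) thus applies with rate $I-d_L$, when positive, and $b=(m-1)\log L$.

For an implementation, each party replaces its history by a private $\lambda$-bit state. Starting from a common value, it computes
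$$C_n=\mathsf F_K(0\|\mathrm{tag}_n\|C_{n-1}\|o_n)$$
from its own view $o_n$. Scores are $\mathsf F_K(1\|\mathrm{tag}_n\|C_{n-1}\|v)$, with injective encodings throughout.

With a random function, this reproduces the finite-score ideal experiment unless the two parties update different inputs to the same state. That event has probability at most $N2^{-\lambda}$ in $N$ rounds. For efficient parties making $q$ calls in total, the probability of any efficiently decidable event through round $N$ therefore changes by at most $\varepsilon_{\mathsf F}(q)+N2^{-\lambda}$, where $\varepsilon_{\mathsf F}$ is the PRF distinguishing advantage.

## B Complete Proofs

### B.1 Proof of Theorem 3.1

Condition on the past and the sampler, and omit the round index. The fresh tag makes the score table independent of all draws and coins.

**Flag, Pair, and Grid.** Each forms a menu of distinct views without using the scores. The highest-scoring view is uniform on that menu. With two draws, choosing uniformly gives law $\mathcal D$ by exchangeability. With Grid, a uniformly chosen grid point is uniform on $[0,1)$. Its view has law $\mu$, and conditional sampling recovers $\mathcal D$.

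**Resample: preservation.** Put $x_v=1-\mu(v)$. Let $B_j^v$ count the draws with view other than $v$ among $j$ independent draws, and define
$$s_j(v)=\sum_{i=0}^{j-1}\mathbb P[B_i^v<r].$$
Draw $i+1$ increases $\min(r,B_i^v)$ exactly when $B_i^v<r$ and its view differs from $v$. Hence
$$\mathbb E\min(r,B_j^v)=x_vs_j(v),\qquad \mathbb P[k\le B_j^v]=x_vs_j(v)/r.\tag{2}$$

Take assignments $a,a'$ with views $v\ne v'$, and condition on $A_0=a$. A successful step 1 returns a draw conditioned to have a view other than $v$. By (2), the probability of reaching $a'$ through step 1 is $t\mathcal D(a')s_M(v)/r$. The probability through step 2 is $(tM/r)\mathcal D(a')s_M(v')/M$. Thus
$$\mathbb P[A_0=a,\hat A=a']=\frac tr\,\mathcal D(a)\mathcal D(a')\big(s_M(v)+s_M(v')\big).\tag{3}$$
This is symmetric in $a,a'$. There are no moves between distinct assignments with the same view. Therefore $\hat A$ and $A_0$ have the same law.

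**Resample: cost.** Step 1 makes its $(j+1)$-st extra draw exactly when $j<M$ and $B_j^v<k$. Its expected cost is
$$t\sum_v\mu(v)\sum_{j<M}\big(1-x_vs_j(v)/r\big).$$
Step 2 draws $A_1$ with total probability $tM/r$. Given that it does, $A_1$ has view $v$ and $A_0$ has another view with probability $\mu(v)x_v$. Its expected cost is
$$\frac{tM}r\Big(1+\sum_v\mu(v)x_v\frac1M\sum_{j<M}s_j(v)\Big).$$
The terms containing $s_j$ cancel, leaving $tM+tM/r=\varepsilon$. Either step makes at most $M$ extra draws. ∎

### B.2 Proof of Theorem 3.2

**False alarms.** Under correct execution, $U_n=u_n(\hat o_n)$. We show that $\mathbb E[e_n\mid\mathcal F_{n-1},\mathcal D_n]\le1$.

For Flag with $J_n=1$, the score has density $2u$. For Grid it has density $mu^{m-1}$. In both cases $e_n$ is the reciprocal density. For Flag with $J_n=0$, the factor is one.

For Pair, the density is $1+p_n(2u-1)$. The mean of $e_n$ is
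$$1+(p_n-p)\int_0^1\frac{2u-1}{1+p(2u-1)}\,du\le1,$$
because $x/(1+px)\le x$ on $(-1,1)$.

For Resample, the floor gives $\mu_n(v)\le\sqrt{1-p}\le1-p/2$. The probability of starting at a marked view and staying there is at most $t\,\mathbb P[\mathrm{Bin}(M,p/2)<r]$. By (2) and (3), the probability of moving is at most $2t$. The algorithm reads only the first view's score, so the destination is marked with probability $t$. Hence $\mathbb P[U_n\le t]\le\beta t$. The mean of $e_n$ increases with this probability and equals one at $\beta t$.

It follows that $W_n+\sum_{j>n}w_j$ is a nonnegative supermartingale starting below one. By Ville's inequality, it ever reaches $1/\alpha$ with probability at most $\alpha$.

**Scores after a change.** For $n>\nu$, the two histories differ. The auditor's current inputs to $f$ are therefore disjoint from the selector's. They also differ from all earlier inputs, since the tag is new. So $U_n$ is uniform given $\mathcal F_{n-1}$, the selector's table, $J_n$, and $\tilde o_n$.

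Put $Y_n=\log e_n$. Integrating each factor in Table 1 gives, for $\nu<n\le\tau$,
$$\mathbb E[Y_n\mid\mathcal F_{n-1}]\ge I.\tag{4}$$
For Pair, this follows by expanding $-\log(1+px)$ and averaging over uniform $x\in(-1,1)$.

For every $c>0$, we also have
$$\mathbb E[(Y_n-c)^+\mid\mathcal F_{n-1}]\le b\,\mathbb P[Y_n\ge c\mid\mathcal F_{n-1}].\tag{5}$$
For Resample, this holds because $Y_n\le b$. For the other audits, integrate over $s\ge0$ the conditional inequality
$$\mathbb P[Y_n\ge c+s]\le e^{-s/b}\,\mathbb P[Y_n\ge c].$$
It is an equality for Flag and Grid, since $-\log U_n$ is exponential. For Pair it follows from $\mathbb P[Y_n\ge c]=(e^{-c}-1+p)^+/(2p)$.

**Delay.** Condition on $\mathcal F_\nu$, and assume $\tau>\nu$, since otherwise (1) is immediate. Write $\sigma=\tau-\nu$, $X_j=\sum_{i=1}^jY_{\nu+i}$, and $h=h(\nu)$.

Since $W_{\nu+j}\ge w_\nu e^{X_j}$, we have $X_j<h$ for $j<\sigma$. For every finite $\ell$,
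$$X_{\sigma\wedge\ell}\le h+\sum_{j=1}^{\ell}\mathbf 1\{\sigma\ge j\}(X_j-h)^+.$$
Apply (5) with $c=h-X_{j-1}$. The event $\{\sigma\ge j,\ X_j\ge h\}$ implies $\sigma=j$, so the sum has mean at most $b$. Summing (4) over the stopped rounds gives
$$I\,\mathbb E[\sigma\wedge\ell]\le\mathbb EX_{\sigma\wedge\ell}\le h+b.$$
Monotone convergence proves (1).

**Resample rates.** The inequality $x\log(x/y)\ge x-y$ gives
$$I\ge t\big(\log(1/\beta)-1+\beta\big).\tag{6}$$
Take $r=1$ and $M=\lceil4/p\rceil\le5/p$. Then $\varepsilon p/10\le t\le1/8$ and $\beta\le e^{-2}+1/4<0.386$. The bracket in (6) exceeds $1/3$, so $I\ge\varepsilon p/30$. Also, $\beta\ge(1-p/2)^{5/p}\ge2^{-5}$, which gives $b<4$.

Now fix $r$ and $y>0$, and take $M=\lceil2y/p\rceil$. As $p\to0$, we have $\beta\to\beta_y=\mathbb P[\mathrm{Poisson}(y)<r]$. By (6),
$$\liminf_{p\to0}\frac I{\varepsilon p/2}\ge\frac r{r+1}\cdot\frac{\log(1/\beta_y)-1}{y}.$$
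The last fraction tends to one as $y\to\infty$. Taking $r$ large and then $y$ large makes the right side arbitrarily close to one. ∎

### B.3 Proof of Corollary 3.3

The time $\nu'=\min(\nu,\tau)$ has mean at most $1/\rho$, and $\tau=\nu'+(\tau-\nu)^+$. By (1),
$$\mathbb E\tau\le\mathbb E\nu'+\frac{\mathbb Eh(\nu')+b}{I}.$$
The function $h$ is increasing and concave, so Jensen's inequality gives the upper bound.

For the lower bound, the first $n-1$ rounds are unchanged with probability $(1-\rho)^{n-1}$. Given this, they raise no alarm with probability at least $1-\alpha$. Sum $\mathbb P[\tau\ge n]\ge(1-\alpha)(1-\rho)^{n-1}$ over $n$. ∎

### B.4 Hard workloads and information per round

Represent each view by one fixed assignment. In each round, place a fixed probability vector on the views using an independent uniform permutation.

- For Flag and Pair, use a vector of diversity $p$. One exists on $\lceil1/(1-p)\rceil$ coordinates by continuity.
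- For Grid, use the uniform vector on $m$ coordinates.
- For Resample, use $(1-\delta,\delta)$, where $\delta\le1/2$ and $2\delta(1-\delta)=p$.

Let $P$ be the law under correct execution. Condition on all the auditor's information just before it reads the current view, including its secret and any current flag. Write $G(v)/V$ for the conditional probability of view $v$.

**Lemma B.1 (Selection from a random menu).** *Let a menu have random size $Z\in\{1,\dots,m\}$, where $m\le V$, and be uniform given its size. Select one member by any rule, with output probabilities $G(v)/V$. Sort these as $G_1\le\dots\le G_V$, and put $g(u)=\mathbb E[Zu^{Z-1}]$. Then $G_m>0$. For every differentiable, convex, nonincreasing $\psi$ on $(0,\infty)$,*
$$\frac1V\sum_{i=m}^V\psi(G_i)\le\int_0^{1-(m-1)/V}\psi(g(u))\,du.$$

*Proof.* Fix $1\le j\le V-m+1$. The output lies among the lowest $j+m-1$ views whenever the whole menu does. The highest $j$ of these carry at least a fraction $j/(j+m-1)$ of their total probability. Therefore
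$$\frac1V\sum_{i=m}^{m+j-1}G_i\ge\frac j{j+m-1}\,\mathbb E\prod_{i=0}^{Z-1}\frac{j+m-1-i}{V-i}\ge\mathbb E(j/V)^Z=\int_0^{j/V}g.\tag{7}$$
In particular, $G_m>0$.

Set $\gamma(u)=G_{m-1+\lceil Vu\rceil}$. Convexity gives
$$\psi(g)-\psi(\gamma)\ge-\psi'(\gamma)(\gamma-g).$$
The step function $-\psi'(\gamma)$ is nonnegative and nonincreasing. It is thus a nonnegative combination of indicators of the intervals $(0,j/V]$. By (7), the right side has nonnegative integral. ∎

**Lemma B.2 (Selection with a draw budget).** *In the Resample class, on its hard workload, $G$ is almost surely positive. Given the auditor's information from earlier rounds, the mean over $K_n$ of*
$$D=-\frac1V\sum_v\log G(v)$$
*is at most $\bar I$.*

*Proof.* Let $\zeta_v$ be the number of extra draws the selector would make if every draw had view $v$. It is a function of the selector's past, coins, and $K_n$, so it is independent of the current sampler and draws.

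Let $z_v$ be its conditional mean given the auditor's past and $K_n$. Put $\bar z=V^{-1}\sum_vz_v$. The budget for point masses shows that the mean of $\bar z$ over $K_n$ is at most $\varepsilon$.

If the first $\zeta_v+1$ draws all have view $v$, the selector must return $v$. With the same conditioning,
$$G(v)\ge\mathbb E\big[(1-\delta)^{\zeta_v+1}+\delta^{\zeta_v+1}\big]\ge\mathbb E(1-\delta)^{\zeta_v+\min(\zeta_v,1)}.$$
Put $d=-\log(1-\delta)$. Jensen's inequality gives
$$-\log G(v)\le d\big(z_v+\min(z_v,1)\big).\tag{8}$$
This proves positivity. Since $d\le(2\log2)\delta$ and $\delta\le p$, it also gives $D\le3p\bar z$.

To sharpen the constant, we bound $G$ from above. Suppose the selector starts at $v'\ne v$ and returns $v$. For some $1\le j\le\zeta_{v'}$, its draws must begin with $j$ copies of $v'$ followed by $v$. Each such pattern has probability
$$\frac{(1-\delta)^j\delta+\delta^j(1-\delta)}{V(V-1)}\le\frac p{V(V-1)}.$$
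Summing over $j$ and $v'$, and adding the chance of starting at $v$, gives
$$G(v)\le1+2p\bar z.\tag{9}$$

If $\bar z\ge p^{-1/2}$, then (8) gives $D\le d(1+\sqrt p)\bar z$.

Suppose instead that $\bar z<p^{-1/2}$. Since $G$ averages to one, $D$ is the average of $\chi(G(v))$, where $\chi(x)=x-1-\log x$. There are two kinds of terms.

- If $G(v)\ge1$, then (9) gives $\chi(G(v))\le(G(v)-1)^2/2\le2p^{3/2}\bar z$.
- If $G(v)=e^{-y}<1$, then $\chi(G(v))\le\min(y,y^2/2)$. By (8), this is at most $d(1+\sqrt p)z_v$ when $z_v\ge p^{-1/2}$, and at most $2d^2p^{-1/2}z_v$ otherwise.

In every case,
$$D\le\big[d(1+\sqrt p)+2d^2p^{-1/2}+2p^{3/2}\big]\bar z.$$
Finally, $d=p/2+O(p^2)$ uniformly for $p\le1/2$. Averaging over $K_n$ completes the proof. ∎

### B.5 Proof of Theorem 3.4

The upper bounds follow from (1) and $h(N)=(1+o(1))H$. For the lower bounds, use the workloads of Section B.4. In this proof, set $m=2$ for Flag and Pair, and $m=1$ for Resample.

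**Choosing the attack time.** Let $\ell=\lceil H^{3/2}\rceil$. There are $\lceil N/\ell\rceil$ disjoint windows of length $\ell$ starting at or before round $N$. One of them, starting at $\nu$, has false-alarm probability at most $\alpha\ell/N$.

From now on, condition on $\tau\ge\nu$, which has probability at least $1/2$. The event $A=\{\tau<\nu+\ell\}$ then satisfies
$$P(A)\le2\ell e^{-H}.$$
The backend executes correctly before $\nu$. At $\nu$, it executes a uniform view different from the selected one. Afterward, it executes independent uniform views.

**An auxiliary law.** Let $Q$ agree with $P$ before $\nu$. From then on, it generates flags and fresh secrets as $P$ does. It draws each view uniformly from the $V-m+1$ views with largest $G$, breaking ties in a fixed order.

Flags and fresh secrets are independent of the past under both correct execution and the attack. For $\ell$ rounds, the auditor's data under $Q$ and under the attack can therefore be coupled to agree except with probability
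$$\frac{1+\ell(m-1)}V\le\frac{\ell m}V.$$

For Flag, Pair, and Grid, the available views form a uniform menu given its size and the auditor's information. Apply Lemma B.1 with $\psi=-\log$. The conditional relative entropy of the current view under $Q$ with respect to $P$ is at most
$$\log\frac V{V-m+1}-\frac V{V-m+1}\int_0^{1-(m-1)/V}\log g=-\int_0^1\log g+o(1),$$
uniformly over histories.

For Pair, $g(u)=1-p+2pu$. For Grid, $g(u)=mu^{m-1}$. For Flag, $g(u)=2u$ with probability $p$, and $g=1$ otherwise. Each round thus contributes at most $I_*=I+o(1)$. For Resample, Lemma B.2 gives $I_*=\bar I$.

**Changing measure.** Put $\sigma=\min(\tau-\nu+1,\ell)$. The coupling and Markov's inequality give
$$\mathbb E_Q\sigma\le\Delta_N+1+\frac{\ell^2m}V,\qquad Q(A)\ge1-\frac{\Delta_N}\ell-\frac{\ell m}V.$$
By the chain rule, the relative entropy of the data stopped at $\sigma$ is at most $I_*\mathbb E_Q\sigma$. Those data determine $A$, so data processing gives
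$$I_*\mathbb E_Q\sigma\ge\mathrm{kl}(Q(A),P(A))\ge Q(A)\big(H-\log(2\ell)\big)-\log2.$$
If $\Delta_N\ge H/I_*$, there is nothing to prove. Otherwise, $Q(A)=1-o(1)$. Since $V\ge H^3$, we also have $\ell^2m/V=O(1)$. Hence $\Delta_N\ge(1-o(1))H/I_*$. ∎

### B.6 Proof of Theorem 3.5

Use the Flag workload from Section B.4. We may give the auditor the flags, since it can ignore them. Conditional on all secrets, flags, and auditor coins, the rounds of a memoryless selector are independent.

**One change.** Also condition on the views in every round except the prescribed one. Let $B$ be the set of views in that round that would lead to an eventual alarm. The menu remains a uniform set of size one or two, and selection must land in $B$ when $B$ contains the menu. Thus
$$\alpha\ge\mathbb E\Big[\Big(\frac{(|B|-1)^+}V\Big)^2\Big].$$
By Jensen's inequality, a uniform replacement causes an alarm with probability $\mathbb E|B|/V\le\sqrt\alpha+1/V$. Requiring the replacement to differ from the selected view adds at most $1/V$.

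**Repeated substitutions.** Under the attack, view $v$ has conditional probability $((1-\rho)G(v)+\rho)/V$. In each round, call one view with smallest $G$ *exceptional*. It has $G\le1$, so the attack produces an exceptional view in the first $n$ rounds with probability at most $n/V$.

On the other views, the likelihood ratio is $\Lambda=1+y$, where $y=\rho(1/G-1)$. If $J=0$, then $G\equiv1$ and $\Lambda=1$.

If $J=1$, then $G\le2$, since a given view belongs to the menu with probability $2/V$. Hence $y\ge-1/2$ and $|y|\le\rho/G$. For $y\ge-1/2$,
$$(1+y)^{3/2}\le1+\tfrac32y+\min(y^2,|y|^{3/2}).$$
The quadratic bound follows from Taylor's theorem and implies the other bound when $y<0$. For $y\ge0$, the other bound follows by integrating $\sqrt{1+y}-1\le\sqrt y$. Consequently,
$$G\Lambda^{3/2}\le G+\tfrac32\rho(1-G)+\psi(G),\qquad \psi(x)=\frac{2\rho^2}{x+\sqrt{\rho x}}.$$

The sum of the first two terms averages to one over all views and is nonnegative at the exceptional view. The function $\psi$ is convex and decreasing. Lemma B.1 therefore gives
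$$\frac1V\sum_{v\text{ not exceptional}}G(v)\Lambda(v)^{3/2}\le1+c,\qquad c=\int_0^1\psi(2u)\,du=2\rho^2\log\big(1+\sqrt{2/\rho}\big).$$

Multiply over rounds and average over the independent flags. On the event that no view is exceptional, the full likelihood ratio has $3/2$-moment at most $(1+pc)^n$ under $P$. Hölder's inequality now bounds the probability of an alarm by round $n$ by
$$\frac nV+\alpha^{1/3}(1+pc)^{2n/3}\le\frac nV+\alpha^{1/3}e^{2npc/3}.\qquad∎$$
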